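# Spectral perturbation stability of kernel matrices without an eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract** The response of a kernel matrix to the removal of one example underlies stability-based kernel selection, influence analysis and cross-validation of spectral methods. Existing analyses of this response assume a gap around the eigenvalue under study, which fails for common kernels. We show that this assumption is unnecessary. For every bounded kernel and every distribution, removing a typical example moves an eigenvalue and its neighbours by at most a fraction $n^{o(1)}\sqrt{d/n}$ of their separation, up to a polynomially small resolution. Here $d$ is the effective dimension at the level of the eigenvalue, and the sample size is random within $O(\sqrt n)$ of $n$. The rate is optimal up to the factor $n^{o(1)}$. Consequently, the first-order formula for leave-one-out eigenvalues is accurate until $d$ is nearly of order $n$, where it breaks down. We also deduce that eigenvalues with delocalized eigenvectors are isolated, and that kernel principal component analysis and regression are stable even when the cut-off falls inside a multiple population eigenvalue.

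**Keywords** kernel methods, stability, spectral perturbation, eigengap, kernel principal component analysis, kernel selection

## 1 Introduction

Many kernel methods act on the data through the eigenvalues and eigenvectors of the kernel matrix. Their stability therefore depends on how the spectrum reacts to a change in the training set.

Devroye and Wagner [1] use stability to control the leave-one-out (LOO) error. Bousquet and Elisseeff [2] derive exponential bounds from uniform stability, and Nguyen-Cung and Nguyen [3] obtain their optimal form. Liu and Liao [4] propose to measure stability on the kernel matrix itself, by the shifts of its eigenvalues when one example is removed. They compute these shifts by a first-order expansion, but do not bound its error. For covariance matrices such expansions are classical, see Critchley [5].

Shawe-Taylor et al. [6] and Barzilai and Shamir [7] locate the eigenvalues without gap assumptions, at a precision much coarser than the effect of one example. The finer bounds of Davis and Kahan [8], Zwald and Blanchard [9], and Zhang and Zhou [10] divide by an eigengap. Jirak and Wahl [11] use relative gaps, and Stankewitz and Wahl [12] and Bae and Polonik [13] give gap-dependent expansions for kernel matrices. Nguyen et al. [14] prove that gaps arise from randomness alone in Wigner matrices, whose entries are independent.

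These results do not describe the LOO perturbation of an individual kernel eigenvalue when the population spectrum is crowded or degenerate. In this article we prove that sampling itself creates the required separation, for every bounded kernel and every distribution. We determine the optimal rate up to a factor $n^{o(1)}$, and with it the range of validity of the first-order formula. To our knowledge, no gap-free result of this kind was known.

The proof uses resolvent identities for rank-one perturbations [15] and a descent through spectral scales, as in local semicircle laws [16]. It also borrows Gaussian posteriors [17], chaining of relative entropies [18] and stopping sets [19]. The new ingredients are an almost monotone angle that follows a moving eigenvalue (Lemma A2) and a uniform convergence bound, with relative precision, for empirical eigenspaces (Lemma A1).

Section 2 fixes the notation. Section 3 states the main theorem and its optimality. Section 4 derives the consequences for computation and kernel selection, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

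## 2 Preliminaries

Let $K$ be a measurable kernel with $K(x,x)\le\kappa$ and feature map $\phi$ into a separable real Hilbert space. The training set $S=\{z_i=(x_i,y_i)\}_{i=1}^m$ is drawn independently from $P$, and $S^i$ omits $z_i$. The size $m$ is Poisson with mean $n\ge16$.

**Remark 1.** Each size within $\sqrt n$ of $n$ has probability at least $c/\sqrt n$. Up to a constant factor, our expectation bounds therefore hold on average over these fixed sizes. In particular, they hold if one takes $n$ examples and discards a uniformly random number of them, between $0$ and $\sqrt n$.

Write $\phi_i=\phi(x_i)$ and
$$\Sigma=\mathbb E\,\phi\otimes\phi,\qquad A=\sum_i\phi_i\otimes\phi_i,\qquad A^i=A-\phi_i\otimes\phi_i .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The kernel matrix $\boldsymbol K$ and the operator $A$ have the same eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. If $\sigma_j>0$ and $\boldsymbol q_j$, $u_j$ are corresponding unit eigenvectors of $\boldsymbol K$ and $A$, then $\langle\phi_i,u_j\rangle^2=\sigma_jq_{ji}^2$.

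The spectral perturbations and the empirical gap are
$$\Delta_{ik}=\sigma_k(A)-\sigma_k(A^i)\ge0,\qquad \gamma_j=\min_{k\ne j}|\sigma_k-\sigma_j| .$$
The effective dimension at level $\lambda$, in its maximal form (cf. [20]), is
$$d(\lambda)=\max\Big\{1,\ \operatorname*{ess\,sup}_x\,\langle\phi(x),(\Sigma+\lambda)^{-1}\phi(x)\rangle\Big\}\le\max\{1,\kappa/\lambda\}.$$
Fix any $b\ge1$ and put $\eta=\kappa n^{-b}$. This is the resolution below which eigenvalues count as tied. Constants $C,c>0$ depend only on $b$, and $1\wedge x=\min\{1,x\}$.

## 3 Spectral perturbation bounds

### 3.1 Local spectral perturbation stability

Taking traces gives $\sum_k\Delta_{ik}=K(x_i,x_i)$. The exact penalty $m^{-2}\sum_{i,k}\Delta_{ik}$ of [4] thus equals $m^{-2}\operatorname{tr}\boldsymbol K$, which is the same for all Gaussian kernels. The informative quantity is the size of each shift relative to the distances between eigenvalues.

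**Definition 1.** Put $r_k=|\sigma_k-\sigma_j|+\eta$ for $k\ne j$, and $r_j=\gamma_j+\eta$. The *local spectral perturbation* caused by example $i$ at eigenvalue $j$ is
$$\beta_{ij}=\sum_k\frac{\Delta_{ik}}{r_k}.$$

This is a LOO analogue of the relative rank of [11]. There, smallness is an assumption on the distribution. Here it is a conclusion.

### 3.2 Stability without an eigengap

**Theorem 1.** For every $K$ and $P$ as above, every $j\ge1$ and every $\lambda\in[\eta,\kappa]$,
$$\mathbb E\Big[\mathbf 1\{\sigma_j\ge n\lambda\}\,\frac1n\sum_{i=1}^m(1\wedge\beta_{ij})\Big]\le\varepsilon_n(\lambda):=\sqrt{\frac{d(\lambda)}n}\;e^{C\sqrt{\log n\,\log\log n}} .$$

*Proof.* See Appendix A.

The bound involves neither the gaps of $\Sigma$ nor the dimension of the feature space. The next theorem shows that its rate cannot be improved.

**Theorem 2.** Let $K$ be the linear kernel, let the inputs be uniform on the unit sphere of $\mathbb R^p$, and let $2\le p\le cn$. Put $\lambda=1/(2p)$, so that $d(\lambda)=2p/3$. With probability at least $1/2$, we have $\sigma_1\ge n\lambda$, and at least $n/10$ indices $i$ satisfy
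$$\beta_{i1}\ge c\sqrt{p/n},\qquad \sigma_1q_{1i}^2\ge\big(1+c\sqrt{p/n}\big)\Delta_{i1}.$$

*Proof.* See Appendix B.

## 4 Fast calculation and kernel selection

### 4.1 A first-order formula for the spectral perturbation

**Theorem 3.** If $\sigma_j>0$, then for every unit eigenvector $\boldsymbol q_j$ belonging to $\sigma_j$,
$$\big|\Delta_{ij}-\sigma_jq_{ji}^2\big|\le(e^{2\beta_{ij}}-1)\max\{\Delta_{ij},\eta\}.\tag{1}$$
Hence, for $0<u\le1$ and $\lambda\in[\eta,\kappa]$, the expected number of indices $i$ with $\sigma_j\ge n\lambda$ and $|\Delta_{ij}-\sigma_jq_{ji}^2|>u\max\{\Delta_{ij},\eta\}$ is at most $3n\varepsilon_n(\lambda)/u$.

*Proof.* The determinant formula for a rank-one update gives
$$1-\langle\phi_i,(A-z)^{-1}\phi_i\rangle=\prod_k\Big(1-\frac{\Delta_{ik}}{\sigma_k-z}\Big).\tag{2}$$
If $\sigma_j$ is simple, the residue at $\sigma_j$ yields
$$\sigma_jq_{ji}^2=\Delta_{ij}\prod_{k\ne j}\Big(1+\frac{\Delta_{ik}}{\sigma_j-\sigma_k}\Big).\tag{3}$$
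When $\gamma_j\ge\eta$, we have $\sum_{k\ne j}\Delta_{ik}/|\sigma_j-\sigma_k|\le2\beta_{ij}$, and (1) follows.

When $\gamma_j<\eta$, take $z=\sigma_j+\mathrm i\eta$. Then $\sum_k\Delta_{ik}/|\sigma_k-z|\le2\beta_{ij}$, so the imaginary part of (2) gives $\sigma_jq_{ji}^2\le(e^{2\beta_{ij}}-1)\eta$. Since also $\Delta_{ij}\le2\beta_{ij}\eta$, (1) holds again.

Finally, $e^{2\beta}-1>u$ implies $\beta>u/3$. Theorem 1 and Markov's inequality give the last claim. ∎

Thus the formula $\Delta_{ij}\approx\sigma_jq_{ji}^2$ is accurate for most $i$ whenever $d(\lambda)\le n^{1-a}$ with $a>0$ fixed. By Theorem 2, it can have constant relative error when $d(\lambda)$ is of order $n$. The derivative used in [4, Theorem 3] equals $(2\sigma_j-K(x_i,x_i))q_{ji}^2$, so it must be halved when $\sigma_j\gg\kappa$.

**Corollary 1.** Let $0<a\le1\le u$ and $\lambda\in[\eta,\kappa]$. Call $\sigma_j$ delocalized if one of its unit eigenvectors has $q_{ji}^2\ge a/n$ for at least $an$ indices $i$. Then
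$$\Pr\{\sigma_j\ge n\lambda,\ \sigma_j\text{ is delocalized},\ \gamma_j\le u\lambda\}\le16\,u\,a^{-2}\varepsilon_n(\lambda).$$

*Proof.* If $\beta_{ij}\le1$, then $\Delta_{ij}\le\beta_{ij}r_j$ and (1) give $\sigma_jq_{ji}^2\le8\beta_{ij}r_j$. On the stated event $r_j\le2u\lambda$, so at least $an$ indices have $1\wedge\beta_{ij}\ge a/(16u)$. Apply Theorem 1. ∎

### 4.2 Stability of kernel principal components

Fix a nondecreasing $C^1$ function $\omega$ with $\omega=0$ on $(-\infty,-1]$, $\omega=1$ on $[0,\infty)$ and $\omega'\le2$. Define
$$\Pi_j(S)=\omega\big((A-\sigma_j)/\eta\big),\qquad f_S=\Pi_j(S)\,A^{+}\sum_iy_i\phi_i ,$$
where $A^+$ is the pseudoinverse. Whenever $\sigma_j-\sigma_{j+1}\ge\eta$, these are exactly the projector on the first $j$ principal components and the principal component regression estimate. The function $\omega$ only resolves near ties.

Assume $|y|\le M$, and let $\ell(f,z)=(\bar f(x)-y)^2/(4M^2)$, where $\bar f$ is $f$ clipped to $[-M,M]$. Put $R(S)=\mathbb E_z\ell(f_S,z)$ and $R_{\rm loo}(S)=m^{-1}\sum_i\ell(f_{S^i},z_i)$, with $R_{\rm loo}=0$ if $m=0$.

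**Theorem 4.** (i) For all $S$ and $i,j\le m$, we have $\|\Pi_j(S)-\Pi_j(S^i)\|\le12(1\wedge\beta_{ij})$.

(ii) If $\lambda_j\ge4\eta$, then
$$\mathbb E\,\frac1n\sum_i\mathbb E_z|\ell(f_S,z)-\ell(f_{S^i},z)|\le C\varepsilon_n(\lambda_j),\qquad \mathbb E\big(R(S)-R_{\rm loo}(S)\big)^2\le C\varepsilon_n(\lambda_j).$$

*Proof.* See Appendix C.

Consider finitely many candidates $v$, each consisting of a kernel and a number of components as in (ii), with bounds $\varepsilon^{(v)}$. If $\hat v$ minimizes the LOO error, then $R_{\hat v}-\min_vR_v\le2\max_v|R_v-R_{{\rm loo},v}|$. Therefore
$$\mathbb E\big[R_{\hat v}-\min_vR_v\big]\le C\Big(\sum_v\varepsilon^{(v)}\Big)^{1/2},$$
with no gap condition on any candidate.

### 4.3 Time complexity analysis

One eigendecomposition costs $O(m^3)$ operations. All the numbers $\sigma_jq_{ji}^2$ then cost $O(m^2)$ more. This matches the cost of the strategy in [4], and Theorem 3 supplies the error bound.

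## 5 Examples

**Any bounded kernel.** Since $d(\lambda)\le\kappa/\lambda$, the rate for eigenvalues above $t\in[\kappa,\kappa n]$ is $n^{o(1)}\sqrt{\kappa/t}$. For the Gaussian kernel this covers every eigenvalue above $n^a$, for any fixed $a>0$, whatever the bandwidth, dimension and distribution.

**Dot-product kernels.** For uniform inputs on a sphere, every nonconstant eigenfunction belongs to a multiple eigenvalue. By rotation invariance, $d(\lambda)=\max\{1,\sum_k\lambda_k/(\lambda_k+\lambda)\}$. If $\lambda_k\asymp k^{-\alpha}$ with $1<\alpha<b$, then $d(\lambda_j)\asymp j$. The rate is $n^{o(1)}\sqrt{j/n}$, which tends to zero for all $j\le n^{1-a}$.

**No worst-case version.** Take $K(x,x')=\mathbf 1\{x=x'\}$ with two equally likely inputs. The two counts are equal with probability of order $n^{-1/2}$. In that case every $\Delta_{i1}$ vanishes, although $\sum_i\sigma_1q_{1i}^2=\sigma_1$, and every deletion changes $\Pi_1$ by $1$ in norm.

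## 6 Conclusion

Spectral perturbation stability, measured against the distances between eigenvalues, holds for every bounded kernel and distribution until the effective dimension is nearly the sample size. This justifies the first-order calculation of LOO eigenvalues and the stability of kernel principal components without an eigengap.

Two points remain open. We do not know whether the factor $n^{o(1)}$ can be reduced to a power of $\log n$. We also do not exclude exceptional individual sample sizes in the window of Remark 1.

## Appendix A Proof of Theorem 1

We attach an angle to each pair $(A,\phi)$. Adding $\phi$ to the sample decreases this angle by an amount that measures the crowding around $\sigma_j$. Its averages over training points and over fresh points nearly agree, so the decrease must be small.

### A.1 Reductions and standard facts

Rescale so that $\kappa=1$, and write $t=n\lambda$, $d=d(\lambda)$, $\delta=\sqrt{d/n}$. We have $d(\lambda/a)\le a\,d(\lambda)$ for $a\ge1$, and the only lower bound on $\lambda$ used below is $\lambda\ge n^{-C}$. We may therefore apply our estimates with $\lambda$ divided by a constant.

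Assume that $n$ is large and $d\le n/(C_1\log n)$ with $C_1$ large, since otherwise the claims are trivial. Projecting $\phi$ on leading eigenvectors of $\Sigma$ does not increase $d$, and the resulting kernel matrices converge almost surely. By continuity of $\beta_{ij}$ and Fatou's lemma at level $\lambda/2$, we may assume that the feature space has finite dimension, larger than $j$.

*Concentration.* Let $\mathcal G$ be the event
$$|m-n|\le n/8,\qquad -\tfrac14(n\Sigma+t)\preceq A-n\Sigma\preceq\tfrac14(n\Sigma+t).\tag{A1}$$
For independent centred symmetric matrices with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq V$, Theorem 7.3.1 of [21] gives
$$\Pr\Big\{\Big\|\sum X_i\Big\|\ge u\Big\}\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Lu/3}\Big)\quad\text{for }u\ge\|V\|^{1/2}+L/3.$$
Given $m$ as in (A1), apply this to the centred outer products of $(n\Sigma+t)^{-1/2}\phi_i$. One can take $u=1/8$, $L=\delta^2$, $\|V\|=2\delta^2$ and $\operatorname{tr}V\le(d+1)\|V\|$. With the Poisson tail bound, $\Pr(\mathcal G^c)\le Cne^{-cn/d}$. This is below any required power of $n$ when $C_1$ is large.

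*Leverages.* Put $h_i=\langle\phi_i,(A+t)^{-1}\phi_i\rangle$. Then
$$A^i+t\succeq(1-h_i)(A+t),\qquad\Delta_{ij}\le h_i(\sigma_j+t),\qquad\mathbb E\sum_ih_i\le d.\tag{A2}$$
The last inequality follows from concavity of $\operatorname{tr}A(A+t)^{-1}$.

*The deletion path.* Let $A_s=A^i+s\,\phi_i\otimes\phi_i$ for $0\le s\le1$, with eigenvalues $\sigma_k(s)$, and put $\mu_k=\sigma_k(s)-\sigma_j(s)$. For all but finitely many $s$, there is an orthonormal eigenbasis with $\dot\sigma_k=w_k:=\langle\phi_i,u_k\rangle^2$ [23, Chapter II]. For a $C^1$ function $g$, the derivative of $g(A_s-\sigma_j(s))$ in this basis has entries [24, Section V.3]
$$g[\mu_k,\mu_l]\langle\phi_i,u_k\rangle\langle\phi_i,u_l\rangle-\mathbf 1_{k=l}\,w_j\,g'(\mu_k),\tag{A3}$$
where $g[\cdot,\cdot]$ is the divided difference.

### A.2 Uniform convergence with relative precision

Write $\mathcal D(\psi)=n^{-1}\sum_i\psi(\phi_i)-\int\psi\,dP$.

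**Lemma A1.** For $a=1,2,3$, let $Y_a=f_a(A)$, where $f_a$ may depend measurably on $S$, takes values in $[0,2/\eta]$ and vanishes on $[0,t)$. Put $v(\phi)=(\langle\phi,Y_a\phi\rangle)_a$ and $|v|=v_1+v_2+v_3$. Let $G$ be a fixed Lipschitz function on $[0,\infty)^3$ with $|G|\le\Lambda$ and $|\partial_aG(v)|\le\Lambda/(|v|+1/n)$ almost everywhere. Then
$$\mathbb E|\mathcal D(G\circ v)|\le C\Lambda\,\delta\log^4n.$$

*Proof.* Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\lambda/8$, and let $Q$ project on $V^\perp$. Then $\dim V\le9d$ and $\|Q\phi\|^2\le9\lambda d/8$. On $\mathcal G$, we have $\|QAQ\|\le t/2$. The matrix
$$\Gamma=Q/(3\lambda d)+(I-Q)/2$$
satisfies $\Gamma\succeq I/3$ and $\langle\phi,\Gamma\phi\rangle\le1$. Put $Y=Y_1+Y_2+Y_3$.

*Step 1: levels.* Let $\tau_l=2^{-l}\cdot6/\eta$ for $0\le l\le L$, where $L=O(\log n)$ is the first index with $\tau_L\le1/n$. Let $\nu_0=\lceil C\log n\rceil$ with $C$ large.

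Given $S$, draw for each $l$ a set of $\nu_0$ independent vectors $g$ from $N(0,Y+\tau_l\Gamma)$. Let $e_l(\phi)$ be the average of $\langle g,\phi\rangle^2$ over this set. Define
$$D_0=\emptyset,\qquad D_{l+1}=D_l\cup\{\phi:e_l(\phi)>6\tau_l\}.$$
Recall that $\Pr\{|\chi^2_\nu/\nu-1|>u\}\le2e^{-\nu u^2/8}$ for $0<u<1$. Taking $u=1/2$ shows that, for fixed $S$ and $\phi$, outside an event of probability below any required power of $n$,
$$\phi\in D_l\Rightarrow|v(\phi)|>2\tau_l,\qquad\phi\notin D_l\Rightarrow|v(\phi)|\le24\tau_l.\tag{A4}$$
Since $|v|\le\tau_0$ always, it follows that $\mathbb E\sum_{\phi_i\notin D_l}|v(\phi_i)|\le25n\tau_l$.

*Step 2: a subspace determined by the points in $D_l$.* Split $A=A_{\rm in}+A_{\rm out}$ according to whether $\phi_i\in D_l$. Set
$$E_l=V+A_{\rm in}V+\dots+A_{\rm in}^{k_0}V,\qquad k_0=\lceil C\log n\rceil,$$
and let $Q_l$ project on $E_l^\perp$. Thus $\dim E_l\le Cd\log n$.

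Work on $\mathcal G$. Let $Au=\sigma u$ with $\|u\|=1$ and $\sigma\ge t$, and put $T=QA_{\rm in}Q$. Then $\|T\|\le t/2$ and
$$Qu=(\sigma-T)^{-1}QA_{\rm in}(I-Q)u+(\sigma-T)^{-1}QA_{\rm out}u .$$
Expand the first term in a Neumann series. Its first $k_0$ terms lie in $E_l$, and the remainder has norm at most $2^{2-k_0}n/t$. The second term has squared norm at most $(2/t)\langle u,A_{\rm out}u\rangle$, because $\|QA_{\rm out}Q\|\le t/2$. Since $(I-Q)u\in E_l$,
$$\|Q_lu\|^2\le(4/t)\langle u,A_{\rm out}u\rangle+2(2^{2-k_0}n/t)^2 .$$
Sum this over the spectral decomposition of $Y$ and use Step 1. Off $\mathcal G$, use $\operatorname{tr}Y\le m\tau_0$. We obtain
$$\mathbb E\operatorname{tr}(Q_lY)\le C\tau_l/\lambda.\tag{A5}$$

*Step 3: change of measure.* Put $\Gamma_l=\tau_l\Gamma+\tau_0(I-Q_l)$. Since $V\subset E_l$, the matrices $\Gamma$ and $Q_l$ commute. For $0\preceq Y'\preceq Y$, the formula for Gaussian relative entropy gives
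$$2\,\mathrm{KL}\big(N(0,Y'+\tau_l\Gamma)\,\|\,N(0,\Gamma_l)\big)\le\frac{3\lambda d}{\tau_l}\operatorname{tr}(Q_lY)+\dim E_l\cdot\log\Big(1+\frac{3\tau_0}{\tau_l}\Big).$$
By (A5), its expectation is at most $Cd\log^2n$.

Fix $l$ and $\nu\ge\nu_0$. For each $a$, draw $\nu$ further independent vectors from $N(0,Y_a+\tau_l\Gamma)$. Let $W$ consist of these and of the vectors of Step 1 at levels below $l$. We claim that every function $\psi_W$ determined by $W$, bounded by a constant $B$ and vanishing on $D_l$ satisfies
$$\mathbb E|\mathcal D(\psi_W)|\le CB\,\delta\sqrt{\nu\log^3n}.\tag{A6}$$

Define a reference law for $(S,W)$ by keeping the law of $S$ and drawing the vectors level by level, from $N(0,\Gamma_k)$ at level $k$. By the chain rule, the relative entropy of the true law with respect to it is some $I_0\le C\nu d\log^3n$.

For a fixed value of $W$, the set $D_l$ is fixed, and the reference density of $W$ given $S$ depends only on the sample points in $D_l$. The points outside $D_l$ form an independent Poisson process. Integrating over them first, and using $e^x-1-x\le x^2$ for $|x|\le1$, gives
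$$\mathbb E_{\rm ref}\,e^{un|\mathcal D(\psi_W)|}\le2e^{nu^2B^2}\qquad(0<uB\le1).$$
Now apply the entropy inequality $\mathbb EX\le I_0+\log\mathbb E_{\rm ref}e^X$ with $uB=\sqrt{(I_0+1)/n}$. It gives $\mathbb E|\mathcal D(\psi_W)|\le2B\sqrt{(I_0+1)/n}$. If $I_0+1>n$, this bound holds trivially. This proves (A6).

*Step 4: chaining.* Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Put
$$G_l(v)=G(v)\big[\chi(|v|/\tau_l)-\chi(|v|/\tau_{l+1})\big]\quad(l<L),\qquad G_L(v)=G(v)\chi(|v|/\tau_L).$$
Then $G=\sum_lG_l$ on $|v|\le\tau_0$. Each $G_l$ is $C\Lambda/\tau_l$-Lipschitz and vanishes for $|v|\ge2\tau_l$.

Fix $l$, and let $\nu=\nu_0,2\nu_0,4\nu_0,\dots$ run up to the first value above $n$, using nested sets of vectors in Step 3. Define $\hat v^\nu_a(\phi)$ by averaging $\langle g,\phi\rangle^2$ over the first $\nu$ vectors for $Y_a$, subtracting $\tau_l\langle\phi,\Gamma\phi\rangle$, and taking the positive part. For fixed $S$ and $\phi$, with probability at least $1-1/n$, (A4) holds and, for all $\nu$,
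$$\|\hat v^\nu-v\|_1\le\tfrac12\sqrt{\nu_0/\nu}\,(|v|+3\tau_l).$$
On this event $|G_l(\hat v^\nu)-G_l(v)|\le C\Lambda\sqrt{\nu_0/\nu}$. Indeed, both terms vanish if $|v|\ge7\tau_l$, and otherwise the Lipschitz bound applies.

Let $\psi_\nu$ be $G_l(\hat v^\nu)-G_l(\hat v^{\nu/2})$, with the second term omitted for $\nu=\nu_0$. Clip it at a sufficiently large multiple of $\Lambda\sqrt{\nu_0/\nu}$, and set it to zero on $D_l$. On the event above, $\sum_\nu\psi_\nu$ differs from $G_l\circ v$ by at most $C\Lambda\sqrt{\nu_0/n}$. Off that event, the difference is at most $C\Lambda$.

By (A6), $\mathbb E|\mathcal D(\psi_\nu)|\le C\Lambda\delta\log^2n$. Summing over the $O(\log^2n)$ pairs $(l,\nu)$ proves the lemma. ∎

### A.3 An almost monotone angle

Fix scales $0<\xi\le\zeta$. For a matrix $A$ and a vector $\phi$, with $\mu_k=\sigma_k-\sigma_j$ and $w_k=\langle\phi,u_k\rangle^2$, define
$$F=\sum_k\frac{w_k}{\mu_k-\mathrm i\xi},\qquad N=\delta+\sum_k\frac{w_k}{\sqrt{\mu_k^2+\zeta^2}},\qquad\Psi(A,\phi)=\arg(F+\mathrm iN)\in(0,\pi).$$
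Let $F^\circ$ and $N^\circ$ be the two sums over $k\ne j$ only. Along the deletion path, put
$$U_{ij}(\xi)=\int_0^1\operatorname{Im}F^\circ\,ds,\qquad Z_{ij}(\zeta)=\int_0^1N^\circ\,ds .$$

**Lemma A2.** We have
$$\Psi(A^i,\phi_i)-\Psi(A,\phi_i)\ge\big(1\wedge U_{ij}(\xi)\big)-6\delta-15\big(1\wedge Z_{ij}(\zeta)\big).$$

*Proof.* Put $a=w_j/\xi$. Then $F=\mathrm ia+F^\circ$, and $a,|F^\circ|\le|F|$. By (A3),
$$\dot F=-F^2+w_j\sum_k\frac{w_k}{(\mu_k-\mathrm i\xi)^2}.$$
The second term comes from the motion of $\sigma_j$ and has modulus at most $a\operatorname{Im}F$. Hence
$$\operatorname{Im}(\dot F\bar F)\le-|F|^2\operatorname{Im}F+a|F|^2=-|F|^2\operatorname{Im}F^\circ.\tag{A7}$$
The two terms $\pm a^2$ in $\dot F$ cancel, so $|\dot F|\le|F^\circ|^2+3a|F^\circ|\le4|F||F^\circ|$.

For $g(\mu)=(\mu^2+\zeta^2)^{-1/2}$, we have $|g[\mu,\mu']|\le g(\mu)g(\mu')$ and $g'(0)=0$. Thus (A3) also gives $|\dot N|\le3NN^\circ$.

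Let $H=F+\mathrm iN$. Then $\max\{|F|,N\}\le|H|\le|F|+N$, and so $1-|F|^2/|H|^2\le2N/|H|$. Using (A7),
$$\dot\Psi\le-\frac{|F|^2}{|H|^2}\operatorname{Im}F^\circ+\frac{N|\dot F|}{|H|^2}+\frac{|\dot N|}{|H|}\le-\operatorname{Im}F^\circ+\frac{6N|F^\circ|}{|H|}+3N^\circ .$$
Now $N=\delta+N^\circ+a\xi/\zeta$ and $(\xi/\zeta)|F^\circ|\le N^\circ$. Hence $N|F^\circ|/|H|\le\delta+2N^\circ$, and
$$\dot\Psi\le-\operatorname{Im}F^\circ+6\delta+15N^\circ.$$
Integration proves the lemma when $Z_{ij}(\zeta)\le1$. Otherwise its right side is below $-\pi$, and there is nothing to prove. ∎

### A.4 Descent through the scales

Let $\theta(A)$ equal $0$ for $\sigma_j\le t/2$, equal $1$ for $\sigma_j\ge t$, and be linear in $\sigma_j$ in between. By (A2), $|\theta(A)-\theta(A^i)|\le8h_i$. This is immediate if $\sigma_j\le3t$ or $h_i>1/2$, and otherwise both values are $1$.

Mecke's formula [22, Theorem 4.1] states that $\mathbb E\sum_ig(S^i,z_i)=n\,\mathbb E\int g(S,z)\,dP(z)$ for measurable $g\ge0$. It yields
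$$\frac1n\mathbb E\sum_i\theta(A)\big[\Psi(A^i,\phi_i)-\Psi(A,\phi_i)\big]\le8\pi\delta^2+\mathbb E\big[\theta(A)\,|\mathcal D(\Psi(A,\cdot))|\big].\tag{A8}$$

Fix an integer $J\ge1$, and suppose $\eta\le\xi\le\zeta\le2^J\xi$. On $\mathcal G\cap\{\theta>0\}$, the eigenvalues below $t/4$ contribute at most $5\langle\phi,(A+t)^{-1}\phi\rangle\le7\delta^2$ to each of $F$ and $N$. The imaginary part of $F+\mathrm iN$ is at least $\delta$ with or without these terms. Discarding them therefore changes $\Psi$ by at most $14\delta$.

The remaining angle is $G\circ v$ for the following choices. With $\mu=\sigma-\sigma_j$, take
$$f_1=\frac{\mu_+}{\mu^2+\xi^2},\qquad f_2=\frac{\mu_-}{\mu^2+\xi^2},\qquad f_3=\frac{\xi}{\mu^2+\xi^2}+\frac1{\sqrt{\mu^2+\zeta^2}},$$
each multiplied by $\mathbf 1\{\sigma\ge t/4\}$. Since $v_1+v_2\le2^Jv_3$, we may take
$$G(v)=\arg\Big(v_1-v_2+\mathrm i\big(\delta+\max\{v_3,\,2^{-J}(v_1+v_2)\}\big)\Big).$$
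Lemma A1 applies at level $\lambda/4$ with $\Lambda=C2^J$. The right side of (A8) is thus at most $C2^J\delta\log^4n$.

Define $\Phi(\zeta)=n^{-1}\mathbb E\sum_i\theta(A)(1\wedge Z_{ij}(\zeta))$. Lemma A2 now gives
$$\frac1n\mathbb E\sum_i\theta(A)\big(1\wedge U_{ij}(\xi)\big)\le15\,\Phi(\zeta)+C2^J\delta\log^4n.\tag{A9}$$
The coefficient of $\Phi(\zeta)$ does not depend on the ratio of the scales, which allows large steps.

With $\xi_l=2^{-l}\zeta$, every real $\mu$ satisfies
$$\frac1{\sqrt{\mu^2+\xi_J^2}}\le\frac{\sqrt2}{\sqrt{\mu^2+\zeta^2}}+4\sum_{l=0}^J\frac{\xi_l}{\mu^2+\xi_l^2}.$$
For $|\mu|\ge\zeta$ use the first term, and otherwise use the smallest $\xi_l\ge|\mu|$. Together with (A9), this gives
$$\Phi(2^{-J}\zeta)\le CJ\big(\Phi(\zeta)+2^J\delta\log^4n\big)\qquad(2^{-J}\zeta\ge\eta).$$

Start at $\zeta=2^{JL'}\eta$, where $L'$ is the least integer making $\zeta\ge n$. There $\Phi(\zeta)\le1/n$. After $L'\le1+C(\log n)/J$ steps, we get $\Phi(\eta)\le(CJ)^{L'}2^J\delta\log^4n$. The choice $J=\lceil\sqrt{\log n\log\log n}\,\rceil$ gives, for every $j$,
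$$\frac1n\mathbb E\Big[\mathbf 1\{\sigma_j\ge t\}\sum_i\big(1\wedge Z_{ij}(\eta)\big)\Big]\le\delta\,e^{C\sqrt{\log n\log\log n}}.\tag{A10}$$

### A.5 Completion of the proof

Suppose $\sigma_j\ge t$. Put $\rho_k(s)=\sqrt{\mu_k^2+\eta^2}$ for $k\ne j$, and set
$$\rho_j=\min_{k\ne j}\rho_k,\qquad T_i=\int_0^1\sum_k\frac{w_k}{\rho_k}\,ds .$$
For $k\ne j$, we have $|\dot\rho_k|/\rho_k\le w_k/\rho_k+w_j/\rho_j$. Hence $\rho_k(s)\le e^{T_i}r_k$ for all $k$ and $s$. Since $\int_0^1w_k\,ds=\Delta_{ik}$, we obtain $\beta_{ij}\le T_ie^{T_i}$, and so $1\wedge\beta_{ij}\le e(1\wedge T_i)$.

The terms $k\ne j$ in $T_i$ sum to $Z_{ij}(\eta)$. The remaining term is at most $\int w_j/\rho_{j-1}+\int w_j/\rho_{j+1}$, with the first integral absent if $j=1$. These integrals are at most $Z_{i,j-1}(\eta)$ and $Z_{i,j+1}(\eta)$ respectively.

If $\sigma_{j+1}<t/2$ and $h_i\le1/8$, then (A2) gives $\Delta_{ij}\le2h_i\sigma_j$ and $\rho_{j+1}\ge\sigma_j/4$. In that case the second integral is also at most $8h_i$. Therefore, in all cases,
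$$1\wedge T_i\le8h_i+\sum_{|k-j|\le1}\mathbf 1\{\sigma_k\ge t/2\}\big(1\wedge Z_{ik}(\eta)\big).$$
Now (A2) and (A10) at level $\lambda/2$ prove Theorem 1. ∎

## Appendix B Proof of Theorem 2

The vector $\sqrt p\,\phi$ is isotropic and sub-Gaussian with an absolute constant. By [25, Theorem 4.6.1], given $m\ge p$, we have $\|(p/m)A-I\|\le C\sqrt{p/m}$ with probability at least $0.9$. For small $c$, the following therefore hold with probability at least $1/2$:
$$n/2\le m\le2n,\qquad\sigma_1-\sigma_p\le C\sqrt{n/p},\qquad n\lambda\le m/p\le\sigma_1\le1.2\,m/p.$$
Since $\sum_i\sigma_1q_{1i}^2=\sigma_1\le0.6m$, at least $m/5$ indices have $\sigma_1q_{1i}^2\le3/4$. The Rayleigh principle gives $\Delta_{i1}\le\sigma_1q_{1i}^2$, so these indices satisfy $\sum_{k=2}^p\Delta_{ik}\ge1/4$.

The bound on $\beta_{i1}$ follows from Definition 1. Since $\sigma_1$ is almost surely simple, the second bound follows from (3), in which every factor is at least $1$. ∎

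## Appendix C Proof of Theorem 4

**(i)** Both operators lie between $0$ and $I$, so we may assume $\beta_{ij}\le1/8$. Work in an $(m+1)$-dimensional space containing the features. For $k\ne j$, the number $\mu_k$ stays within $\max\{\Delta_{ik},\Delta_{ij}\}\le r_k/8$ of its final value. Thus $|\mu_k|+\eta\ge7r_k/8$ along the path.

Let $g(\mu)=\omega(\mu/\eta)$, so that $g[\mu_j,\mu_j]=g'(0)=0$. If $g[\mu_k,\mu_l]\ne0$, the segment between $\mu_k$ and $\mu_l$ meets $[-\eta,0]$. Consequently
$$|g[\mu_k,\mu_l]|\le\min\Big\{\frac2\eta,\frac1{|\mu_k-\mu_l|}\Big\}\le\frac5{\max\{|\mu_k|,|\mu_l|\}+\eta}\le\frac6{\max\{r_k,r_l\}}.$$
Put $\alpha(s)=\sum_kw_k/r_k$, whose integral is $\beta_{ij}$. The first matrix in (A3) has Frobenius norm at most $6\alpha$. The diagonal matrix has operator norm at most $6w_j/r_j\le6\alpha$. Integration proves (i).

**(ii)** Take $\lambda=\lambda_j/4$, and use the notation and the assumption on $d$ from A.1. The bound on $\Pr(\mathcal G^c)$ extends to infinite dimension by taking increasing spectral projections of $\Sigma$.

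Put $B_s=A_s+t$. On $\mathcal G$, we have $h_i\le1/8$, and (A1) and (A2) give $B_s\succeq\frac{21}{32}(n\Sigma+t)$. Hence
$$\sigma_j(s)\ge2t,\qquad\langle\phi_i,B_s^{-1}\phi_i\rangle\le2\delta^2,\qquad\|f\|_{L^2(P)}^2\le\frac2n\langle f,B_sf\rangle .$$
Suppose also that $\beta_{ij}\le1/8$. The estimates $f_{S^i}$ and $f_S$ are the endpoints of $f_s=T_sc_s$, where
$$T_s=g(A_s-\sigma_j(s))A_s^+,\qquad c_s=s\,y_i\phi_i+\sum_{k\ne i}y_k\phi_k .$$
We have $\|B_s^{-1/2}c_s\|\le M\sqrt m$ and $\|B_s^{1/2}T_sB_s^{1/2}\|\le2$.

For eigenvalues $\sigma_k\ge\sigma_l$ of $A_s$, the divided difference of $\sigma\mapsto g(\sigma-\sigma_j(s))/\sigma$ is
$$\frac{g[\mu_k,\mu_l]}{\sigma_k}-\frac{g(\mu_l)}{\sigma_k\sigma_l}.$$
The first term is absent unless $\sigma_k\ge t$, and the second unless $\sigma_l\ge t$. The motion of $\sigma_j$ contributes the diagonal entries $-w_jg'(\mu_k)/\sigma_k$ to $\dot T_s$. The estimates in (i) therefore give
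$$\|B_s^{1/2}\dot T_sB_s^{1/2}\|\le24\alpha(s)+4\langle\phi_i,B_s^{-1}\phi_i\rangle\le24\alpha(s)+8\delta^2 .$$
Integrating $\dot f_s=\dot T_sc_s+y_iT_s\phi_i$ yields
$$\|f_S-f_{S^i}\|_{L^2(P)}\le CM(\beta_{ij}+\delta^2).$$
The loss is bounded by $1$ and is $1/M$-Lipschitz in the prediction. The first inequality of (ii) now follows from Theorem 1 and the bound on $\Pr(\mathcal G^c)$.

For a symmetric algorithm with loss in $[0,1]$ and a fixed sample size $m$, Lemma 9 of [2] states that
$$\mathbb E(R-R_{\rm loo})^2\le\frac1{2m}+3\,\mathbb E|\ell(f_S,z)-\ell(f_{S^i},z)| .$$
Apply this conditionally on $m$, for $m\ge n/2$. Since $\Pr\{m<n/2\}\le e^{-cn}$, the second inequality follows. ∎
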